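# The Least Number of Forward Variables for Exact Mixed Moments by One-Dimensional Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized forward algorithm of Azuma and Matsumoto computes a mixed moment of order $(n_1,\dots,n_K)$ on a trellis by $K$-dimensional convolutions of $D=\prod_k(n_k+1)$ forward variables per node. They also propose to remove any subset of the convolution indices by a Fourier transform. That formulation wraps around on long paths, and we study how far it can be repaired. We consider algorithms that run independent forward passes over $\mathbb C$, combine the results linearly, and are exact on every directed acyclic graph. Let all $n_k\ge1$. Then no such algorithm removes all the indices. If each pass keeps one index, the least total number of forward variables per node is exactly

$$P=D\left(K-\sum_{k=1}^K\frac1{n_k+1}+\frac1{\operatorname{lcm}(n_1+1,\dots,n_K+1)}\right).$$

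If each pass keeps $r$ indices, at least $P/(2r-1)$ are needed. We also determine the least total order of univariate Taylor expansions, along arbitrary complex curves, from which a mixed partial derivative can be recovered exactly. It is $D\sum_k n_k/(n_k+1)$, and straight lines attain it only when all $n_k$ are equal.

## 1 Introduction

Training a model for sequential labeling, such as a conditional random field [2], calls for summations over all paths of a trellis. Let a path $\pi$ have a weight $\Phi(\pi)=\prod_{v\in\pi}\phi(v)$ and additive features $F_k(\pi)=\sum_{v\in\pi}f_k(v)$. Covariances, Hessian-vector products and the gradients of several training objectives reduce to mixed moments

$$M_n:=\sum_\pi\Phi(\pi)\,F_1(\pi)^{n_1}\cdots F_K(\pi)^{n_K}. \tag{1}$$

Azuma and Matsumoto [1] compute (1) by a forward recursion. It stores an array with $K$ indices and $D=\prod_k(n_k+1)$ entries at each node, and updates it by a $K$-dimensional convolution.

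They then propose a Fourier-transformed formulation. Each transformed index is doubled in length and stays in the frequency domain until the sink. The recursion thereby splits into independent passes, each convolving only along the untransformed indices. Such passes could run in parallel, or one after another in the same memory. However, Theorem 3 of [1] fails on long paths, as we show in Sect. 2.1. This leaves the question of how many indices can be removed by any encoding of the forward variables, and at what price.

We answer it for exact algorithms made of independent passes with a linear read-out. Assume that all $n_k\ge1$, and put

$$a_k:=n_k+1,\qquad L:=\operatorname{lcm}(a_1,\dots,a_K),\qquad P:=D\left(\sum_{k=1}^K\frac{n_k}{a_k}+\frac1L\right). \tag{2}$$

Note that $KD/2<P\le KD$. Our results are as follows.

- All indices but one can be removed, using $P$ forward variables in total (Th. 1). The overhead is thus at most $K$, whereas doubling $K-1$ indices costs $2^{K-1}$.
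- No algorithm with one index per pass uses fewer than $P$ (Th. 2). This holds even if it has to work only for indicator features on one sufficiently long chain, and may treat every position differently.
- With $r\ge1$ indices per pass, an algorithm that is exact on all graphs needs at least $P/(2r-1)$ variables. With $r=0$ there is no such algorithm (Th. 3). Hence the optimum is $\Theta(KD)$ for every fixed $r\ge1$, and a constant overhead requires $r=\Omega(K)$.

To our knowledge, the best lower bound previously available for $r\ge1$ is the Hankel rank $D$ [3].

The one-index problem also arises in automatic differentiation, where a mixed derivative is recovered from univariate Taylor expansions [6–8]. Fang and Zeng [8] recently minimized the number of expansions along straight lines. We minimize their total order over all curves (Th. 4), and the optimum can be smaller than that for lines by an unbounded factor.

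Section 2 defines the model and proves the bounds. Section 3 applies them to differentiation and compares them with past studies. Section 4 discusses what remains open, and Sect. 5 concludes.

## 2 Forward Algorithms with Fewer Indices

Let $G=(V,E)$ be a directed acyclic graph (DAG) with one source $\mathrm{src}$ and one sink $\mathrm{snk}$. Summations over $\pi$ range over the paths between them. We write $f(v)=(f_1(v),\dots,f_K(v))$ and use multi-index notation: $z^m=\prod_kz_k^{m_k}$, $m!=\prod_km_k!$, $|m|=\sum_km_k$, and $m\le n$ coordinatewise. The unit vectors are $e_1,\dots,e_K$.

A generalized forward algorithm is the ordinary one run in a suitable ring [4, 5]. We use this view to define the model.

**Definition 1.** An *$r$-index ring* is a finite product $B$ of finite-dimensional rings of the form $\mathbb C[x_1,\dots,x_r]/J$. The ideal $J$ may differ between factors, and each factor is called a *pass*. An *$r$-index scheme* consists of such a ring, an arbitrary function $\rho:\mathbb C^K\to B$, and a linear map $\mu:B\to\mathbb C$. It computes

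$$\alpha(\mathrm{src}):=\phi(\mathrm{src})\rho(f(\mathrm{src})),\qquad \alpha(v):=\phi(v)\rho(f(v))\sum_{v'\in\mathrm{prev}(v)}\alpha(v'). \tag{3}$$

Its *size* is $\dim B$, the number of forward variables per node. It is *exact* if $\mu(\alpha(\mathrm{snk}))=M_n$ for all $G,\phi,f$.

The definition covers truncated and cyclic convolutions of any lengths, in any basis. A 0-index pass is an ordinary scalar forward pass. The standard algorithm of [1] is, up to factorials, the $K$-index scheme with $B=\mathbb C[z]/(z_1^{a_1},\dots,z_K^{a_K})$ and $\rho(f)=\exp(f\cdot z)$.

By induction along a topological order, $\alpha(\mathrm{snk})=\sum_\pi\Phi(\pi)\prod_{v\in\pi}\rho(f(v))$. So a scheme is exact if and only if it is exact on chains, that is,

$$\mu\Big(\prod_{t=1}^T\rho(f^{(t)})\Big)=\big(f^{(1)}+\dots+f^{(T)}\big)^n \tag{4}$$

for all $T\ge1$ and all $f^{(t)}\in\mathbb C^K$.

We will use the weight $w(m):=\sum_km_k/a_k$, which gives a second expression for $P$.

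**Lemma 1.** *Exactly $D/L$ of the multi-indices $0\le m\le n$ have integer weight, and*

$$\sum_{0\le m\le n}\big(2\lfloor w(m)\rfloor+1\big)=P. \tag{5}$$

*Proof.* The map $m\mapsto w(m)\bmod 1$ is a homomorphism from $\prod_k\mathbb Z/a_k$ onto $\frac1L\mathbb Z/\mathbb Z$. So it takes each value $D/L$ times, and the mean fractional part of $w(m)$ is $(L-1)/(2L)$. The mean of $w(m)$ is $w(n)/2$. Hence the mean summand in (5) is $w(n)+1/L$. □

### 2.1 Fourier-Transformed Formulation with One Index

For $K=1$, Theorem 3 of [1] multiplies discrete Fourier transforms of a fixed length along the whole graph and inverts once. For the first moment this length is 4. On a chain of five nodes with $\phi=f=1$, it computes

$$(1+x)^5\equiv6+6x+10x^2+10x^3\pmod{x^4-1}.$$

It therefore reports $M_0=M_1=6$, while the true values are 1 and 5. The zero padding suffices for one convolution but not for a long sequence of them.

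In the following repair we do not pad at all. We keep a single index, a weighted degree, which separates every required moment from its aliases.

Let $b_k:=L/a_k$ and $N:=b\cdot n=Lw(n)$. Consider the groups

$$\Gamma:=\{\omega\in\mathbb C^K:\omega_k^{a_k}=1\text{ for all }k\},\qquad \Gamma_0:=\{(\xi^{b_1},\dots,\xi^{b_K}):\xi^L=1\}.$$

Since $\gcd(b_1,\dots,b_K)=1$, the subgroup $\Gamma_0$ has order $L$. Let $\Omega$ be a set of $D/L$ coset representatives of $\Gamma_0$ in $\Gamma$.

**Theorem 1 (One-Index Forward Algorithm).** *For each $\omega\in\Omega$, compute $\alpha^\omega$ by (3) in $\mathbb C[x]/(x^{N+1})$ with*

$$\rho_\omega(f):=\exp\Big(\sum_kf_k\,\omega_k\,x^{b_k}\Big).$$

*Then, for every $m\le n$,*

$$M_m=\frac{m!}{|\Omega|}\sum_{\omega\in\Omega}\omega^{-m}\,[x^{b\cdot m}]\,\alpha^\omega(\mathrm{snk}), \tag{6}$$

*where $[x^i]$ extracts a coefficient. In particular, there is an exact 1-index scheme of size $(D/L)(N+1)=P$.*

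*Proof.* We have $\alpha^\omega(\mathrm{snk})=\sum_\pi\Phi(\pi)\rho_\omega(F(\pi))$. Expanding the exponential gives

$$\omega^{-m}[x^{b\cdot m}]\,\alpha^\omega(\mathrm{snk})=\sum_{j\ge0,\ b\cdot j=b\cdot m}\omega^{j-m}\,\frac{M_j}{j!}.$$

For each such $j$, the character $\omega\mapsto\omega^{j-m}$ is trivial on $\Gamma_0$. Its mean over $\Omega$ therefore equals its mean over $\Gamma$. This mean is 1 if $j_k\equiv m_k\pmod{a_k}$ for all $k$, and 0 otherwise. Since $0\le m_k<a_k$, the congruences imply $j\ge m$. Together with $b\cdot j=b\cdot m$, this gives $j=m$. □

With fast multiplication and exponentiation of power series, the passes take $O(P(|E|+|V|\log(N+1)))$ arithmetic operations.

The backward recursion carries over as well. Put $\beta^\omega(\mathrm{snk}):=1$ and $\beta^\omega(v):=\sum_{v'\in\mathrm{next}(v)}\phi(v')\rho_\omega(f(v'))\beta^\omega(v')$. For a further feature $\acute f$ with path sum $\acute F$, splitting paths at $v$ gives

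$$\sum_v\acute f(v)\alpha^\omega(v)\beta^\omega(v)=\sum_\pi\Phi(\pi)\acute F(\pi)\rho_\omega(F(\pi)).$$

Using this in place of $\alpha^\omega(\mathrm{snk})$ in (6) yields $\sum_\pi\Phi(\pi)F(\pi)^m\acute F(\pi)$.

### 2.2 Lower Bound for One Index

The usual rank argument finds one independent element of $B$ for each $m\le n$. With only one index, divisibility is decided by orders of vanishing. This lets us divide the element for $m$ a total of $\lfloor w(m)\rfloor$ times by elements that the read-out annihilates. Each quotient, and a dual partner for it, contributes another dimension, which accounts for (5).

Let $\sigma:=a_1+\dots+a_K$.

**Theorem 2 (Optimality for One Index).** *Let $B$ be a 1-index ring, $\mu:B\to\mathbb C$ a linear map, and $T\ge2K^2D\sigma$. Suppose that functions $\rho_1,\dots,\rho_T$ with values in $B$ satisfy*

$$\mu\Big(\prod_{t=1}^T\rho_t(f^{(t)})\Big)=\big(f^{(1)}+\dots+f^{(T)}\big)^n\qquad\text{for all }f^{(t)}\in\{0,e_1,\dots,e_K\}. \tag{7}$$

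*Then $\dim B\ge P$. If $\rho_t$ does not depend on $t$, then $T\ge2K\sigma$ suffices.*

*Proof.* By the Chinese remainder theorem and shifts of $x$, we may take $B=\prod_{i=1}^\ell\mathbb C[x]/(x^{p_i})$. We may assume $\ell\le KD$, since otherwise $\dim B>P$.

Lift $\mu$ to the ring $R:=\mathbb C[[x]]^\ell$, which maps onto $B$. Let $\operatorname{ord}_i$ be the order of vanishing of the $i$-th component. We use two elementary facts about elements of $R$ whose components are all nonzero.

- An element $g$ divides $g'$ if $\operatorname{ord}_ig\le\operatorname{ord}_ig'$ for all $i$.
- A general linear combination of finitely many elements has, in every component, the least of their orders.

*Step 1: normalization.* Let $g_{t,0}\in R$ be a lift of $\rho_t(0)$, and let $g_{t,k}$ be a lift of $\rho_t(e_k)-\rho_t(0)$. Choose the lifts with all components nonzero.

Take labels $k_t\in\{0,\dots,K\}$, and let $m_k$ count the occurrences of the label $k\ge1$. By (7), $\mu(\prod_tg_{t,k_t})$ is the $m$-th finite difference of $z^n$ at $0$. It is $0$ if $m\not\le n$, and $n!$ if $m=n$.

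For general constants $c_k$, the element $u_t:=g_{t,0}+\sum_{k\ge1}c_kg_{t,k}$ divides every $g_{t,k}$. Define

$$y_{t,k}:=g_{t,k}/u_t\quad(1\le k\le K),\qquad\nu(g):=\mu(g\,u_1\cdots u_T).$$

The map $\nu$ still factors through $B$. Call a product $\prod_{t\in S}y_{t,k_t}$ over a set $S$ of distinct positions a *word*. Its *type* is its vector $m$ of label counts.

To evaluate $\nu$ on a word, expand the factors $u_t$ with $t\notin S$. One term has label counts $m$ and coefficient 1, and all other terms have counts $m'\ge m$ with $m'\ne m$. Hence

$$\nu(\text{word of type }m)=\begin{cases}0&(m\not\le n),\\ n!&(m=n).\end{cases} \tag{8}$$

*Step 2: divisors.* We choose disjoint sets of positions $G_1,\dots,G_{2K-2}$ one after another. For every pair $(i,k)$, put into $G_j$ the $a_k$ positions with the smallest $\operatorname{ord}_iy_{t,k}$ among those outside $G_1,\dots,G_{j-1}$, breaking ties arbitrarily. Then $|G_j|\le\ell\sigma$, so the set $H$ of remaining positions has at least $2\sigma$ elements.

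If $\rho_t$ does not depend on $t$, we can arrange that $y_{t,k}$ does not either. Any $\sigma$ positions then serve as $G_j$, and $T\ge2K\sigma$ is enough.

Put

$$h_i:=\min\{a_k\operatorname{ord}_iy_{t,k}:t\in H,\ 1\le k\le K\}.$$

Let $q_j$ be a general linear combination of all words on $G_j$ of the types $a_1e_1,\dots,a_Ke_K$. By the choice of $G_j$,

$$\operatorname{ord}_iq_j\le h_i\qquad\text{for all }i,j. \tag{9}$$

Split $H$ into two parts, each with at least $|n|$ positions. For each $m\le n$, choose a word $Y_m$ of type $m$ on the first part and a word $Y'_m$ of type $m$ on the second. Then

$$\operatorname{ord}_iY_m\ge w(m)h_i,\qquad\operatorname{ord}_iY'_m\ge w(m)h_i. \tag{10}$$

By (9) and (10), any product of at most $\lfloor w(m)\rfloor$ of the $q_j$ divides both $Y_m$ and $Y'_m$.

*Step 3: a triangular matrix.* For $0\le s\le K-1$, put $Q_s:=\prod_{j=1}^sq_j$ and $Q'_s:=\prod_{j=1}^sq_{K-1+j}$. Consider the index set

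$$I:=\{(m,s):0\le m\le n,\ s\in\mathbb Z,\ -\lfloor w(m)\rfloor\le s\le\lfloor w(n-m)\rfloor\}.$$

By Lemma 1, $|I|=P$. The set $I$ is invariant under $(m,s)\mapsto(n-m,-s)$. Moreover $|s|\le K-1$ on $I$, because $w(n)<K$. By Step 2, the following are elements of $R$:

$$A_{m,s}:=\begin{cases}Y_mQ_s&(s\ge0),\\ Y_m/Q'_{-s}&(s<0),\end{cases}\qquad A'_{m,s}:=\begin{cases}Y'_mQ'_s&(s\ge0),\\ Y'_m/Q_{-s}&(s<0).\end{cases} \tag{11}$$

Suppose that $s+s'\ge0$. Then any denominator in $A_{m,s}A'_{m',s'}$ cancels, and this product equals $Y_mY'_{m'}$ times $s+s'$ distinct factors $q_j$. All these factors use disjoint sets of positions. So if $s+s'>0$, the product is a linear combination of words whose types are not $\le n$. If $s+s'=0$, it is a single word of type $m+m'$.

By (8), for $(m,s),(m',s')\in I$ we obtain

$$\nu\big(A_{m,s}\,A'_{n-m',-s'}\big)=\begin{cases}0&(s>s'),\\ 0&(s=s',\ m\not\le m'),\\ n!&(s=s',\ m=m').\end{cases}$$

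Order $I$ first by $s$ and then by $|m|$. This $P\times P$ matrix is then triangular with nonzero diagonal. Since $\nu$ factors through the ring $B$, the images of the $A_{m,s}$ in $B$ are linearly independent. □

Theorems 1 and 2 show that the least size of an exact 1-index scheme is $P$. For a product of $K$ distinct features, $P=(K+1)2^{K-1}$. For two features, $P=2a_1a_2-a_1-a_2+\gcd(a_1,a_2)$.

### 2.3 Lower Bound for Several Indices

With several indices, orders of vanishing no longer decide divisibility. We use two published results instead. Let $R=\mathbb C[[x_1,\dots,x_r]]$, and let $\overline J$ denote the integral closure of an ideal $J$. In particular, $g^L\in J^L$ implies $g\in\overline J$.

- **Reductions** [14, Ch. 8]. If $J$ is a proper ideal of $R$, then $r$ general $\mathbb C$-linear combinations of a list of its generators generate an ideal $\mathfrak q$ with $\overline{\mathfrak q^j}=\overline{J^j}$ for all $j\ge1$.
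- **Briançon–Skoda theorem** [13], [14, Ch. 13]. If an ideal $\mathfrak q$ of $R$ has $r$ generators, then $\overline{\mathfrak q^j}\subseteq\mathfrak q^{j-r+1}$ for all $j\ge r$.

We also need a counting lemma. Let $\mathcal S:=\mathbb C[X_1,\dots,X_r]$ and $\mathfrak m:=(X_1,\dots,X_r)$.

**Lemma 2.** *Let $B$ be a finite-dimensional $\mathcal S$-module on which $\mathfrak m$ acts nilpotently, and let $W$ be a submodule. If $v_1,\dots,v_D\in W$ are linearly independent modulo $\mathfrak mW$ and $v_i\in\mathfrak m^{d_i}B$, then $\sum_id_i\le r\dim(B/W)$.*

*Proof.* Map a free module $\mathcal F$ of finite rank onto $B$, and let $\mathcal W$ be the preimage of $W$. It contains $\mathfrak m^c\mathcal F$ for some $c$. The $v_i$ lift to elements of $\mathcal W\cap\mathfrak m^{d_i}\mathcal F$ that are independent modulo $\mathfrak m\mathcal W$.

Order the monomials of $\mathcal F$ by degree, breaking ties lexicographically. Call the smallest monomial of an element its initial monomial. The initial monomials of elements of $\mathcal W$ span a monomial submodule. Exactly $\dim(B/W)$ monomials lie outside it, and we call these *standard*. For each minimal generator $\tau$ of this submodule, choose $g_\tau\in\mathcal W$ with initial monomial $\tau$.

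Given an element of $\mathcal W\cap\mathfrak m^d\mathcal F$, repeatedly cancel its initial monomial by a scalar multiple of some $X^\gamma g_\tau$. Either $\gamma\ne0$, and the subtracted element lies in $\mathfrak m\mathcal W$, or $\gamma=0$ and $\deg\tau\ge d$. After finitely many steps the remainder lies in $\mathfrak m^{c+1}\mathcal F\subseteq\mathfrak m\mathcal W$. Therefore

$$\#\{i:d_i\ge d\}\le\#\{\tau:\deg\tau\ge d\}.$$

Summing over $d\ge1$ gives $\sum_id_i\le\sum_\tau\deg\tau$.

The last sum counts the triples $(\tau,j,p)$ such that $p\ge1$ and $X_j^p$ divides $\tau$. Send such a triple to $(\tau/X_j^p,\,j)$. The monomial $\tau/X_j^p$ is standard, and $\tau$ is its first nonstandard multiple by a power of $X_j$. So the map is injective, and there are at most $r\dim(B/W)$ triples. □

**Theorem 3 (Lower Bound for $r$ Indices).** *There is no exact 0-index scheme. For $r\ge1$, every exact $r$-index scheme satisfies*

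$$\dim B\ \ge\ \max\left\{D,\ \frac{P-(r-1)D}{r}\right\}\ \ge\ \frac P{2r-1}. \tag{12}$$

*Proof.* Put $y_k:=\rho(e_k)-\rho(0)$. Taking finite differences in (4) with $T=|m|$ gives

$$\mu(y^m)=0\quad(m\not\le n),\qquad\mu(y^n)=n!. \tag{13}$$

In the finite-dimensional algebra $\mathbb C[y]\subseteq B$, all high powers of the ideal $(y_1,\dots,y_K)$ coincide and are generated by an idempotent $\varepsilon$. By (13), $\mu$ vanishes on them. We may thus replace $B$ by its factor $(1-\varepsilon)B$. This preserves (13) and makes every $y_k$ nilpotent. If $r=0$, then $B$ is a product of fields, so all $y_k=0$, contradicting (13).

Let $r\ge1$. Each local factor of $B$ is a quotient of $R$. In each of them, lift the $y_k$ to $R$ and put $J:=(y_1^{a_1},\dots,y_K^{a_K})$. Since

$$(y^m)^L=\prod_k(y_k^{a_k})^{b_km_k}\in J^{Lw(m)},$$

we have $y^m\in\overline{J^{\lfloor w(m)\rfloor}}$.

Let $q_1,\dots,q_r$ be general linear combinations of the $y_k^{a_k}$, with the same coefficients in all factors. Make $B$ an $\mathcal S$-module by letting $X_j$ act as $q_j$. The two cited results give

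$$y^m\in\mathfrak m^{d(m)}B,\qquad d(m):=\max\{0,\lfloor w(m)\rfloor-r+1\}. \tag{14}$$

Consider the symmetric form $\langle g,g'\rangle:=\mu(gg')$. Its kernel is an ideal, and dividing by it preserves (13) and (14). So we may assume that the form is nondegenerate.

By (13), the submodule $\sum_{m\le n}\mathfrak m\,y^m$ is orthogonal to itself and to every $y^m$ with $m\le n$. Extend it to a maximal $\mathcal S$-submodule $U$ with these two properties. Then $W:=U^\perp$ is a submodule containing $U$ and these $y^m$.

We claim that $\mathfrak mW\subseteq U$. Otherwise, let $j\ge1$ be the largest integer with $\mathfrak m^jW\not\subseteq U$. Then

$$\langle\mathfrak m^jW,\mathfrak m^jW\rangle=\langle\mathfrak m^{2j}W,W\rangle=0,\qquad\langle\mathfrak m^jW,y^m\rangle=\langle W,\mathfrak m^jy^m\rangle=0.$$

So $U+\mathfrak m^jW$ contradicts the maximality of $U$.

By (13), the matrix $(\langle y^m,y^{n-m'}\rangle)_{m,m'\le n}$ is triangular with nonzero diagonal. Hence the $D$ elements $y^m$ are independent modulo $U$, and therefore modulo $\mathfrak mW$. Nondegeneracy gives $\dim U=\dim(B/W)$. By Lemma 2 and (14),

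$$\dim B=\dim(W/U)+2\dim(B/W)\ \ge\ D+\frac2r\sum_{m\le n}d(m).$$

The sum is nonnegative, and by Lemma 1 it is at least $(P-D)/2-(r-1)D$. This proves the first inequality in (12). The second follows by averaging the two terms of the maximum with weights $r-1$ and $r$. □

For $r=1$ the bound is again $P$. For every fixed $r\ge1$ it matches Th. 1 up to a constant factor, uniformly in $K$ and $n$.

## 3 Applications and Relation to Past Studies

### 3.1 Taylor-Mode Automatic Differentiation

The moment $M_n$ is the derivative $\partial^nu(0)$ of $u(z)=\sum_\pi\Phi(\pi)e^{F(\pi)\cdot z}$. A footnote in [1] anticipates this connection with higher-order automatic differentiation.

In univariate Taylor mode one chooses a curve $\gamma\in\mathbb C[x]^K$ and an order $p$, and obtains $u(\gamma(x))\bmod x^{p+1}$. We call this a *query of order $p$*.

Griewank, Utke and Walther [6] recover whole derivative tensors from queries along straight lines. Shi et al. [7] use curved queries to reach mixed derivatives. For a single derivative, Fang and Zeng [8] minimize the number of lines using Waring decompositions of monomials, and mention minimal computational and memory costs as a subject for further study.

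**Theorem 4 (Optimal Taylor Queries).** *Suppose that a deterministic algorithm, possibly adaptive, accesses $u$ only through queries and returns $\partial^nu(0)$ exactly for every polynomial $u\in\mathbb C[z_1,\dots,z_K]$. Then the orders $N_1,\dots,N_\ell$ of its queries on $u=0$ satisfy*

$$\sum_iN_i\ \ge\ D\sum_{k=1}^K\frac{n_k}{n_k+1},\qquad\sum_i(N_i+1)\ \ge\ P. \tag{15}$$

*One nonadaptive algorithm attains both bounds and recovers all $\partial^mu(0)$ with $m\le n$.*

*Proof.* For the upper bound, query the curves $(\omega_kx^{b_k})_k$ for $\omega\in\Omega$, each to order $N$. The proof of (6) applies with $\partial^ju(0)$ in place of $M_j$. The total order is $(D/L)N=Dw(n)$.

For the lower bound, let $\gamma^{(1)},\dots,\gamma^{(\ell)}$ be the curves queried on $u=0$. If all these queries return zero on a polynomial $u$, the algorithm cannot distinguish $u$ from $0$, so $\partial^nu(0)=0$.

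This implication remains true if we discard the curves with $\gamma^{(i)}(0)\ne0$. To see this, multiply $u$ by a polynomial that equals 1 to high order at the origin and vanishes to high order at the other base points.

So assume that all curves start at the origin. Let $B:=\prod_i\mathbb C[x]/(x^{N_i+1})$, and let $y_k\in B$ collect the $k$-th coordinates of the curves. The implication gives a linear map $\nu$ on $B$ with $\nu(u(y))=\partial^nu(0)$. Thus (8) holds with $T=2K\sigma$ and with every $y_{t,k}$ equal to a fixed lift of $y_k$ having nonzero components. Steps 2 and 3 of the proof of Th. 2 give $P$ independent elements $A_{m,s}$, which proves the second inequality.

Here $\operatorname{ord}_iq_j=h_i>0$, so $\operatorname{ord}_iA_{m,s}\ge(w(m)+s)h_i$. Hence $A_{m,s}$ has zero constant term in every component unless $s=-w(m)$. By Lemma 1, there are $D/L$ such exceptional pairs. The elements of $B$ with zero constant terms form a space of dimension $\sum_iN_i$. Therefore $\sum_iN_i\ge P-D/L=Dw(n)$. □

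Along straight lines, only queries of order at least $|n|$ see derivatives of order $|n|$. The least number of such lines is the Waring rank of $z^n$, which is $D/\min_ka_k$ [9]. So the least total orders are

$$D\sum_k\frac{n_k}{\min_ja_j}\quad\text{for lines},\qquad D\sum_k\frac{n_k}{a_k}\quad\text{for curves}.$$

Lines are optimal exactly when all $n_k$ are equal. The table gives examples.

| $n$ | $D$ | $P$ | Least total order, lines | Least total order, curves |
|---|---|---|---|---|
| $(1,1)$ | 4 | 6 | 4 | 4 |
| $(1,2)$ | 6 | 8 | 9 | 7 |
| $(1,1,1)$ | 8 | 16 | 12 | 12 |
| $(1,2,3)$ | 24 | 48 | 72 | 46 |
| $(1,15)$ | 32 | 48 | 256 | 46 |

The last row is the order that [1] reports as sufficient for the expected F-measure. For $n=(1,p)$ in general, the total order drops from $(p+1)^2$ to $3p+1$.

For $\partial_1\cdots\partial_K$, Shi et al. [7] discuss queries of order $K(K+1)/2$. By (15), exact recovery needs at least $2^K/(K+1)$ queries of that order. Recovery from a single query needs order at least $K2^{K-1}$.

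### 3.2 Power Series Multiplication and Tensor Rank

The construction in Th. 1 combines known devices. One is averaging over roots of unity, as in Waring decompositions of monomials [8, 9]. The other is to deform the relations $z_k^{a_k}=0$ and compute with power series in the deformation parameter. This goes back to Bini [11], and Schost [12] applied it to multivariate power series. Our curves are the branches of $z_1^{a_1}=\dots=z_K^{a_K}$. The main contribution here is that this choice is optimal among all 1-index schemes.

Using a general element of the annihilating ideal, as in Step 2, follows the Waring rank bounds of Ranestad and Schreyer [10] and of Carlini, Catalisano and Geramita [9]. To this we add the quotients in (11), which count forward variables rather than passes. The spectra of 1-index rings are the curvilinear schemes, whose use in decomposing forms was studied by Ballico and Bernardi [15].

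If the length $T$ is fixed, scalar passes do suffice, but their number grows with $T$. For $n=(1,\dots,1)$, with arbitrary features and position-dependent weights, the least number is the tensor rank of the $K$-th Kronecker power of the $T$-party W state. This rank is at least $(T-1)2^K-T+2$ [16], with an improvement in [17]. The case $r=0$ of Th. 3 is a qualitative form of this known phenomenon.

## 4 Further Possibilities

For $1<r<K$ we have not determined the exact optimum. Take $n=(1,\dots,1)$. Keeping $r-1$ indices unchanged and applying Th. 1 to the others gives a scheme of size $(K-r+2)2^{K-1}$. Theorem 3 gives the lower bound $(K-2r+3)2^{K-1}/r$. The factor $1/r$ comes from Lemma 2, and we do not know whether it can be removed.

Our lower bounds concern the number of forward variables and the order of queries. They do not bound the running time of arbitrary algorithms. For instance, one may keep the $K$-index array and perform a fresh padded transform along each index at every node. This uses $O(D)$ variables, but the computation no longer splits into independent passes.

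Exactness is also essential. The $D$ scalar passes at $z=\epsilon\omega$, $\omega\in\Gamma$, recover $M_n$ in the limit $\epsilon\to0$, at the price of dividing by $\epsilon^{|n|}$. The trade-off between size and numerical precision is a natural next question.

## 5 Conclusion

We studied exact forward algorithms made of independent passes with a linear read-out. The convolution in the generalized forward algorithm cannot be removed altogether, but it can be made one-dimensional. The least number of forward variables for doing so is exactly $P$, which lies between $KD/2$ and $KD$. Any fixed number of additional indices saves at most a constant factor. The same argument gives the least total order of univariate Taylor queries that determine a mixed partial derivative.
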